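\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}_{m,n}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Convex Summands of Orthogonally Invariant Matrix Functions and Indecomposability of the Nuclear Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
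\maketitle

\noindent\textbf{Abstract.}
We study the ways in which a convex orthogonally invariant matrix function $f\circ\sigma$ can be written as a sum of two convex functions, with no invariance required of the two terms. The matrices are real and of size $m\times n$, where $2\leqslant n\leqslant m$ and $m\geqslant3$. If the Hessian of $f$ has a nonradial null direction at a dense set of points, for instance if $f$ is polyhedral, then both terms are invariant under left and right rotations up to a linear function. This holds even for local decompositions. It follows that, on every open convex set, the only convex summands of the nuclear norm are its multiples plus affine functions. The same is true of every Ky Fan norm except the $(n-1)$th norm of square matrices. We also prove a transfer principle without any assumption on the Hessian: for $m>n$, an orthogonally invariant norm is indecomposable among all convex functions if and only if its gauge is extreme among symmetric gauge functions. A version holds for square matrices. As applications, we determine the convex unbiased estimators of the nuclear norm and, for $m>n$, the matrix analogues of convex Lov\'asz extensions.

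\section{Introduction}
Many matrix optimization problems take the form
$$
\min_{X\in\M}\ \psi(X)+(f\circ\sigma)(X),
$$
where $\M$ is the space of real $m\times n$ matrices, $\psi$ is smooth, $\sigma(X)$ lists the singular values of $X$ in nonincreasing order, and $f$ is convex and absolutely symmetric, that is, invariant under signed permutations. Basic examples of $f\circ\sigma$ are the Ky Fan norms $\Phi_r=\sigma_1+\cdots+\sigma_r$, among them the nuclear norm $\|\cdot\|_*=\Phi_n$. Lewis \cite{L95,L00} showed that the convex analysis of $f\circ\sigma$ reduces to that of $f$. Second-order reductions for functions of eigenvalues were obtained by Lewis and Sendov \cite{LS}, Mohammadi and Sarabi \cite{MS}, and Ding et al.\ \cite{DSW}.

He, Kan and Song \cite{HKS} developed the second-order theory for singular values. They computed the second epi-derivative of the nuclear norm at a matrix $X_0$ of rank $r$, $0<r<n$, from the splitting
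\begin{equation}\label{split}
\|\cdot\|_*=\Phi_r+\Psi_n,\qquad \Psi_n=\sigma_{r+1}+\cdots+\sigma_n .
\end{equation}
The first term is convex and is smooth near $X_0$. The second is not convex: the second subderivative found in \cite[Theorem 3.5]{HKS} takes negative values. One would like to move less curvature into the smooth term, so that the remainder stays convex. Can this be done, at least near $X_0$? More generally, what are the decompositions of $f\circ\sigma$ into two convex functions?

For support functions this asks for the Minkowski summands of a convex body. Indecomposable polytopes were studied by Shephard \cite{Sh} and extremal convex functions by Johansen \cite{Jo}; see also \cite[Chapter 3]{Sch}. The closest work on matrices that we know of is that of Sanyal and Saunderson \cite{SS}. They showed that passing from symmetric convex bodies to spectral ones respects Minkowski sums, and they report a result of Naundorf that the standard Schur--Horn orbitopes of order at least three are not zonoids. Gowda and Jeong \cite{GJ} treated sums of spectral sets in an abstract setting. The faces of invariant bodies were described by Biliotti et al.\ \cite{BGH}, and the segments in the nuclear norm sphere by Hoheisel and Paquette \cite{HP}. The known correspondences account for the summands that are assumed to be invariant. We are not aware of an earlier description of all summands. These need not be invariant: the Frobenius norm has an infinite-dimensional family of noninvariant summands, and in the vector case $|x_1|$ is a summand of $\|x\|_1$.

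We show that one direction of zero curvature of $f$, other than the radial one, is enough to force invariance up to a linear term (Theorem \ref{rigid}). This applies to all the polyhedral functions of \cite[Corollary 5.9]{HKS}. In particular, the nuclear norm has no nontrivial convex decomposition on any open convex set (Theorem \ref{kyfan}), so \eqref{split} has no convex substitute. For arbitrary norms, indecomposability of $f\circ\sigma$ can be read from $f$ (Theorem \ref{transfer}).

The paper is arranged as follows. Section 2 collects facts about convex functions and rotations. Section 3 solves a linear differential system on the rotation group. In Section 4 we derive this system from the second-order expansion of $f\circ\sigma$ and prove the invariance of summands. Section 5 contains the results on indecomposability and their applications.

\section{Preliminaries}
\subsection{Notation}
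Unless stated otherwise, $2\leqslant n\leqslant m$ and $m\geqslant 3$. The excluded sizes are discussed in Remark \ref{small}. We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $E_{ij}$ for matrix units. The function $f\colon\R^n\to(-\infty,+\infty]$ is always proper, lsc, convex and absolutely symmetric, and $F:=f\circ\sigma$. If $f$ is a norm, it is called a symmetric gauge function.

Let $\varphi$ be a finite convex function on a nonempty open convex subset $\Omega$ of a Euclidean space. A function $g\colon\Omega\to\R$ is a \emph{summand} of $\varphi$ on $\Omega$ if $g$ and $\varphi-g$ are both convex. We call $\varphi$ \emph{indecomposable} on $\Omega$ if every summand is a multiple of $\varphi$ plus an affine function. When $\Omega$ is not mentioned, it is the whole space. Put
$$
\cD(\varphi):=\{g\colon\ \mu\varphi+g\ \mbox{and}\ \mu\varphi-g\ \mbox{are convex for some}\ \mu>0\}.
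$$
This vector space contains the summands. It is spanned by them, since $\frac12(\varphi\pm g/\mu)$ are summands for $g$ and $\mu$ as above.

The gradient of a convex function is continuous relative to the set where it exists \cite[Theorem 25.5]{Ro}. If $\varphi$ is differentiable at $x$, then so is every summand $g$, by the sum rule for subdifferentials. In this case the remainders $R_g(w):=g(x+w)-g(x)-\ip{\nabla g(x)}{w}$ and $R_\varphi$ satisfy
\begin{equation}\label{rem}
0\leq R_g\leq R_\varphi .
\end{equation}
By Alexandrov's theorem, at almost every $x$ the function $\varphi$ has a \emph{quadratic expansion}: it is differentiable at $x$, and $R_\varphi(w)=\frac12\nabla^2\varphi(x)(w,w)+o(\|w\|^2)$ for a symmetric form $\nabla^2\varphi(x)$. This form is then the second subderivative of $\varphi$ at $x$ for $\nabla\varphi(x)$. The distributional Hessian of $\varphi$ is a positive semidefinite measure whose absolutely continuous part has density $\nabla^2\varphi$; see \cite[Sections 6.3 and 6.4]{EG}. Hence $\varphi-\theta$ is convex whenever $\theta$ is smooth and $\nabla^2\varphi\succeq\nabla^2\theta$ almost everywhere.

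A point $x\neq0$ is \emph{flat} for $\varphi$ if $\varphi$ has a quadratic expansion at $x$ and $\nabla^2\varphi(x)(h,h)=0$ for some $h\notin\R x$. It is \emph{round} if $\varphi-\epsilon\|\cdot\|$ is convex near $x$ for some $\epsilon>0$. The round points form an open set. This set contains no flat point, because
\begin{equation}\label{eucl}
\nabla^2\|\cdot\|(x)(h,h)={\rm dist}(h,\R x)^2/\|x\| .
\end{equation}

\begin{lem}\label{bump}
Let $x$ be a round point of a norm $\varphi$ on a Euclidean space of dimension at least two. Then $\cD(\varphi)$ contains every positively homogeneous function $b$ that is smooth off the origin and supported in a sufficiently narrow cone around $x$.
\end{lem}

{\it Proof} By homogeneity, $\varphi-\epsilon\|\cdot\|$ is locally convex on an open cone containing $x$. Let this cone contain ${\rm supp}\,b\setminus\{0\}$. Since $\nabla^2b(z)z=0$, compactness of the sphere and \eqref{eucl} give $L>0$ with $\pm\nabla^2b\preceq L\nabla^2\|\cdot\|$. Thus $(L/\epsilon)\varphi\pm b$ are locally convex off the origin. They are convex on each segment that misses the origin, and hence on all segments by continuity. \qed

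\subsection{Rotations and Singular Values}
The group $K:=SO(m)\times SO(n)$ acts on $\M$ by $kX=UXV^T$ for $k=(U,V)$. Its Haar probability measure is denoted by $dk$. Its Lie algebra $\fk$ consists of the pairs $\xi=(A,B)$ of skew-symmetric matrices and acts by $\xi X=AX-XB$. We give $\fk$ the invariant inner product $\ip{A}{A'}+\ip{B}{B'}$. We identify $x\in\R^n$ with ${\rm diag}(x)\in\M$ and write $\fa$ for the space of diagonal matrices. Every matrix has the form $kx$, and $F(kx)=f(x)$.

Let $W$ be the group of all signed permutations if $m>n$, and of those with an even number of sign changes if $m=n$. Two diagonal matrices lie in the same $K$-orbit exactly when they lie in the same $W$-orbit. So a $W$-invariant function $g\colon\R^n\to\R$ has a unique $K$-invariant extension $\widehat g$ to $\M$, and $\widehat g=g\circ\sigma$ if $m>n$. We use the known fact that $\widehat g$ is convex if and only if $g$ is convex; see \cite{L95} for $m>n$ and \cite{L00,DM} for $m=n$.

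Put $J_{ij}=E_{ij}-E_{ji}$. The following table defines elements $\xi_\nu\in\fk$, linear forms $\rho_\nu$ on $\R^n$, and matrices $S_\nu$:
$$
\begin{array}{c|c|c|c}
\mbox{indices}&\xi_\nu&\rho_\nu(x)&S_\nu\\ \hline
i<j\leqslant n&(J_{ij},J_{ij})&x_j-x_i&E_{ij}+E_{ji}\\
i<j\leqslant n&(J_{ij},-J_{ij})&x_i+x_j&E_{ij}-E_{ji}\\
i\leqslant n<l\leqslant m&(J_{li},0)&x_i&E_{li}
\end{array}
$$
Let $\fm$ be the span of the pairs $(J_{ll'},0)$ with $l,l'>n$. The $\xi_\nu$ form an orthogonal basis of $\fm^\perp$, the $S_\nu$ form an orthogonal basis of $\fa^\perp$, and
\begin{equation}\label{roots}
\fm x=0,\qquad \xi_\nu x=\rho_\nu(x)S_\nu\qquad\mbox{for all}\ x\in\R^n.
\end{equation}
We call $x$, and each matrix $kx$, \emph{regular} if $\rho_\nu(x)\neq0$ for all $\nu$. This means that the singular values are distinct and, when $m>n$, nonzero. For regular $x$, the map $(\xi,z)\mapsto e^{\xi}z$ on $\fm^\perp\times\R^n$ is a diffeomorphism near $(0,x)$, by \eqref{roots}. On the other hand, $(k,z)\mapsto kz$ has rank at most $mn-2$ on $K\times\ker\rho_\nu$. The nonregular matrices thus form a closed semialgebraic set of codimension at least two. Consequently, the regular matrices in an open convex set form a dense connected subset of it.

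\begin{lem}\label{alg}
The following assertions hold.

{\rm(i)} The group $SO(m)$ spans the space of all $m\times m$ matrices. The only subspaces of $\M$ invariant under $K$, or under $\fk$, are $\{0\}$ and $\M$.

{\rm(ii)} Let $x,h\in\R^n$ be linearly independent. If $\ip{B}{kx}+\ip{B'}{kh}+b=0$ for all $k$ in a nonempty open subset of $K$, then $B=B'=0$ and $b=0$.

{\rm(iii)} Let $0\ne Z\in\M$ and $\fl=\{\xi\in\fk\colon\xi Z=0\}$. Then $[\fl,\fl^\perp]\subset\fl^\perp$, and $\fl^\perp$ generates the Lie algebra $\fk$.
\end{lem}

{\it Proof} (i) The span contains $I$ and $I-2(E_{ii}+E_{jj})$ for $i\neq j$. As $m\geqslant3$, it contains each $E_{ii}$. Multiplying by signed permutation matrices of determinant one gives each $E_{ij}$. An invariant subspace is therefore closed under all left multiplications, so it consists of all matrices whose rows lie in some subspace of $\R^n$. The latter is $SO(n)$-invariant and hence trivial.

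(ii) The identity holds on all of $K$ by analyticity. There is no nonzero $K$-fixed matrix, so integration gives $b=0$. By (i), we may then replace $U$ in $k=(U,V)$ by $ue_i^T$, with $u\in\R^m$ and $i\leqslant n$. This gives $u^T(x_iB+h_iB')Ve_i=0$. Since $Ve_i$ is an arbitrary unit vector, $x_iB+h_iB'=0$ for all $i$, and the assertion follows.

(iii) The inclusion follows from invariance of the inner product. The subalgebra $\mathfrak i$ generated by $\fl^\perp$ is normalized by $\fl$ and by $\fl^\perp$, so it is an ideal. Then $\mathfrak i^\perp\subset\fl$ is also an ideal. The matrices annihilated by $\mathfrak i^\perp$ form an invariant subspace containing $Z$, which must be $\M$. If $AX=XB$ for all $X$, then $A$ and $B$ are scalar, and so vanish when skew-symmetric. Hence $\mathfrak i^\perp=\{0\}$. \qed

\medskip
In particular, for $X\neq0$, the values of $k\mapsto\ip{C}{kX}+a$ on any nonempty open set determine $C$ and $a$.

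\section{A Differential System on the Rotation Group}
An element $\xi\in\fk$ acts on functions and distributions on an open subset of $K$ as the vector field $(\xi p)(k)=\frac{d}{ds}p(ke^{s\xi})|_{s=0}$. By \eqref{roots}, the functions $p(k)=\ip{C}{kx}$ and $q(k)=\ip{C}{kh}$ solve the system \eqref{system} below. We show that, up to constants, there are no other solutions, even locally. The statement is in the spirit of Gleason's theorem \cite{Gl}, where compatibility across orthonormal frames forces linearity. Systems of this kind also arise for Codazzi tensors commuting with the shape operators of a submanifold \cite{DT}. The proof uses neither theory.

\begin{thm}\label{key}
Let $x\in\R^n$ be regular, let $h\in\R^n\setminus\R x$, and put $t_\nu:=\rho_\nu(h)/\rho_\nu(x)$. Let $p,q$ be continuous functions on a connected open set $N\subset K$ such that, as distributions,
\begin{equation}\label{system}
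\fm p=\fm q=0,\qquad \xi_\nu q=t_\nu\,\xi_\nu p\quad\mbox{for all}\ \nu .
\end{equation}
Then $p(k)=\ip{C}{kx}+a$ on $N$ for some $C\in\M$ and $a\in\R$.
\end{thm}

{\it Proof} Let $\mathcal F$ be the space of distributions on $N$. Consider the $\fk$-module $\mathcal V:=\M\oplus\mathcal F$, its projection $\pi$ onto $\M$, and the elements
$$
\bx:=(x,p),\qquad \bh:=(h,q),\qquad \mathbf 1:=(0,1).
$$
The space $\cE:=\fk\bx$ is spanned by the $\xi_\nu\bx$. Since $x$ is regular, $\pi$ maps $\cE$ bijectively onto $\fa^\perp$.

\emph{Step 1: subspaces attached to $t\in\R$.} The annihilator of the nonzero matrix $h-tx$ in $\fk$ and its orthogonal complement are
$$
\fl_t=\fm+{\rm span}\{\xi_\nu\colon t_\nu=t\},\qquad \fn_t={\rm span}\{\xi_\nu\colon t_\nu\neq t\}.
$$
By \eqref{roots} and \eqref{system}, $\xi_\nu(\bh-t\bx)=(t_\nu-t)\xi_\nu\bx$. Therefore
$$
\fl_t(\bh-t\bx)=0,\qquad \cE_t:=\fn_t\bx=\fn_t(\bh-t\bx).
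$$
For $\zeta\in\fl_t$ and $\xi\in\fn_t$, we have $[\zeta,\xi]\in\fn_t$ and $\zeta\xi(\bh-t\bx)=[\zeta,\xi](\bh-t\bx)$. Hence $\fl_t\cE_t\subset\cE_t$. Define
$$
\mathcal N_t:=\{u\in\mathcal V\colon \fn_tu\subset\cE_t\}.
$$
This space contains $\bx$. The identity $\xi\zeta u=\zeta\xi u+[\xi,\zeta]u$ shows that it is $\fl_t$-invariant. If $u\in\mathcal N_t$ and $\pi u=0$, then $\fn_tu\subset\cE\cap\ker\pi=\{0\}$, so $\fk u=0$ by Lemma \ref{alg}(iii). As $N$ is connected,
\begin{equation}\label{ker}
\mathcal N_t\cap\ker\pi=\R\mathbf 1 .
\end{equation}

\emph{Step 2: a submodule containing $\bx$.} Put
$$
\mathcal A:=\{u\in\mathcal V\colon \pi u\in\fa,\ \fk u\subset\cE+\R\mathbf 1\},\qquad \mathcal U:=\cE+\mathcal A .
$$
Both $\bx$ and $\mathbf 1$ lie in $\mathcal A$. We claim that
\begin{equation}\label{inA}
u\in\mathcal N_t,\quad \pi u\in\fa\quad\Longrightarrow\quad u\in\mathcal A .
\end{equation}
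Indeed, $\fn_tu\subset\cE$ by definition. For $\zeta\in\fl_t$, \eqref{roots} gives $\zeta'\in\fl_t$ with $\zeta\pi u=\zeta'x$. Then $\zeta u-\zeta'\bx\in\R\mathbf 1$ by \eqref{ker}, which proves \eqref{inA}.

We next show that $\mathcal U$ is $\fk$-invariant. Clearly $\fk\mathcal A\subset\mathcal U$. Fix $\nu$ and put $t=t_\nu$. Then $\xi_\nu\bx\in\mathcal N_t$, so $\fn_t\xi_\nu\bx\subset\cE$. For $\zeta\in\fl_t$, the element $u:=\zeta\xi_\nu\bx$ lies in $\mathcal N_t$. The space $\pi\cE_t=\fn_tx$ is $\fl_t$-invariant, and hence so is its orthogonal complement $\fa+\fl_tx$. This complement contains $x$, so it contains $\pi u$. Choose $\zeta'\in\fl_t$ with $\pi(u-\zeta'\bx)\in\fa$. By \eqref{inA}, $u-\zeta'\bx\in\mathcal A$, and so $u\in\mathcal U$. Thus $\fk\cE\subset\mathcal U$, as required.

Lemma \ref{alg}(i) now gives $\pi\mathcal U=\M$. Moreover, $\mathcal U\cap\ker\pi\subset\mathcal A$, because $\pi\mathcal A\subset\fa$ and $\pi$ maps $\cE$ injectively into $\fa^\perp$. It follows that
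\begin{equation}\label{kerU}
\fk(\mathcal U\cap\ker\pi)\subset(\cE+\R\mathbf 1)\cap\ker\pi=\R\mathbf 1 .
\end{equation}

\emph{Step 3: the matrix $C$.} Let $\Delta$ be the Casimir operator, the sum of the squares of an orthonormal basis of $\fk$. It commutes with $\fk$. On $\M$ it is symmetric, negative semidefinite and nonzero, so by Lemma \ref{alg}(i) it equals $-\kappa I$ with $\kappa>0$. By \eqref{kerU}, $\Delta$ vanishes on $\mathcal U\cap\ker\pi$. Hence there is a linear map $\iota\colon\M\to\mathcal F$ such that
$$
-\kappa^{-1}\Delta u=(\pi u,\iota(\pi u))\quad\mbox{for all}\ u\in\mathcal U,
$$
and $\iota(\xi Y)=\xi\iota(Y)$ for all $\xi\in\fk$ and $Y\in\M$. Define an $\M$-valued distribution $\Gamma$ on $N$ by $\ip{\Gamma}{kY}=\iota(Y)$ for all $Y$. The product rule gives $\ip{\xi\Gamma}{kY}=0$, so $\Gamma$ is a constant matrix $C$. Put $\phi:=p-\ip{C}{kx}$. Then
$$
(0,\phi)=\bx+\kappa^{-1}\Delta\bx\in\mathcal U\cap\ker\pi .
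$$
By \eqref{kerU}, each $\xi\phi$ is a constant $\chi(\xi)$. The linear form $\chi$ vanishes on $[\fk,\fk]$.

It remains to show that $\chi=0$. The function $\phi':=q-\ip{C}{kh}$ satisfies $\fm\phi'=0$ and $\xi_\nu\phi'=t_\nu\chi(\xi_\nu)$. So its derivatives are also constants $\chi'(\xi)$, and $\chi'$ vanishes on $[\fk,\fk]$. Since $m\geqslant3$, the space $[\fk,\fk]$ has codimension at most one. If $\chi\neq0$, we therefore have $\chi'=t\chi$ for some $t$. Then $(t_\nu-t)\chi(\xi_\nu)=0$ for all $\nu$, so $\chi$ vanishes on $\fn_t$. As $\fn_t$ generates $\fk$, this forces $\chi=0$, a contradiction. Hence $\phi$ is constant. \qed

\section{Summands of Orthogonally Invariant Matrix Functions}
In this section, $\Omega\subset\M$ is a nonempty open convex set on which $F$ is finite, and $G$ is a summand of $F$ on $\Omega$. We start from the formula of \cite[Theorem 5.6]{HKS} at a regular point; compare \cite{LS}. We need it as an expansion, and include the short proof.

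\begin{lem}\label{expand}
Suppose that $f$ has a quadratic expansion at a regular point $x$, and put $y=\nabla f(x)$. Then $F$ has a quadratic expansion at $x$, with gradient $y$ and
\begin{equation}\label{hess}
\nabla^2F(x)(w+\xi x,w+\xi x)=\nabla^2f(x)(w,w)+\ip{\xi y}{\xi x}\qquad(w\in\R^n,\ \xi\in\fm^\perp).
\end{equation}
\end{lem}

{\it Proof} Write a small matrix as $H=e^{\xi}(x+w)-x$. Then $H=w+\xi x+O(\|H\|^2)$ and $F(x+H)=f(x+w)$. Since $\xi$ acts skew-symmetrically and maps $\fa$ into $\fa^\perp$,
$$
\ip{y}{H}=\ip{y}{w}-\tfrac12\ip{\xi y}{\xi x}+O(\|H\|^3).
$$
Subtracting this from the expansion of $f(x+w)-f(x)$ gives the result. \qed

\medskip
The next lemma shows that a direction of small curvature yields an approximate solution of \eqref{system}.

\begin{lem}\label{approx}
Let $x$ and $y$ be as in Lemma \ref{expand}, let $h\in\R^n$, and let $N\subset K$ be open with $Nx\subset\Omega$. Put
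$$
p(k)=G(kx),\qquad q(k)=\ip{\nabla G(kx)}{kh},\qquad t_\nu=\rho_\nu(h)/\rho_\nu(x).
$$
Then $p$ is $\mathcal C^1$, $q$ is continuous, and $\fm p=\fm q=0$. For each $\nu$, the distribution $\xi_\nu q$ is a function satisfying
\begin{equation}\label{est}
|\xi_\nu q-t_\nu\xi_\nu p|^2\leq\ip{\xi_\nu y}{\xi_\nu x}\,\nabla^2f(x)(h,h)\quad\mbox{almost everywhere on}\ N.
\end{equation}
\end{lem}

{\it Proof} The function $F$ is differentiable at each point of $Kx$. So $\nabla G$ exists on $Nx$ and is continuous there. Together with $\fm\fa=0$, this gives the first assertions.

Put $\xi=\xi_\nu$, $\alpha=\ip{\xi y}{\xi x}\geq0$ and $\beta=\nabla^2f(x)(h,h)\geq0$. Fix $k\in N$. After replacing $G$ by $G(k\,\cdot)$, we may assume that $k$ is the identity $1$. Let
$$
H_s=e^{s\xi}x-x=s\xi x+O(s^2),\qquad \Gamma_s=\nabla G(x+H_s)-\nabla G(x).
$$
For $\lambda\in\R$, convexity of $R_G$, \eqref{rem} and \eqref{hess} give
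$$
\lambda s\ip{\Gamma_s}{h}\leq R_G(H_s+\lambda sh)-R_G(H_s)\leq R_F(H_s+\lambda sh)=\tfrac12s^2(\alpha+\lambda^2\beta)+o(s^2).
$$
Using both signs of $\lambda$ and optimizing, we get $\limsup_{s\to0}|\ip{\Gamma_s}{h}/s|\leq\sqrt{\alpha\beta}$. Since $\xi h=t_\nu\xi x$,
$$
q(e^{s\xi})-q(1)=\ip{\Gamma_s}{h}+\ip{\nabla G(x+H_s)}{e^{s\xi}h-h}=\ip{\Gamma_s}{h}+st_\nu(\xi p)(1)+o(s).
$$
Thus, along every integral curve of $\xi$, all Dini derivatives of $q-t_\nu p$ are bounded in absolute value by $\sqrt{\alpha\beta}$ at every point. The function is therefore Lipschitz with this constant along these curves. Passing to the distributional limit of difference quotients gives \eqref{est}. \qed

\begin{prop}\label{orbit}
Let $x$ be regular and not round for $f$, and let $N\subset K$ be nonempty, open and connected with $Nx\subset\Omega$. Then there are unique $C(x)\in\M$ and $a(x)\in\R$ such that
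\begin{equation}\label{affine}
G(kx)=\ip{C(x)}{kx}+a(x)\quad\mbox{for all}\ k\in N.
\end{equation}
\end{prop}

{\it Proof} Lemma \ref{alg}(ii) gives uniqueness, and shows that it suffices to prove existence near each point of $N$. So let $N$ be a small geodesic ball whose closure maps a compact neighborhood of $x$ into $\Omega$.

For large $j$, the function $f-j^{-1}\|\cdot\|$ is not convex on the ball of radius $1/j$ about $x$. By Section 2.1, this ball contains a point $x_j$ at which $f$ has a quadratic expansion and
$$
\nabla^2f(x_j)(h_j,h_j)<\frac{{\rm dist}(h_j,\R x_j)^2}{j\|x_j\|}
$$
for some $h_j$. Normalize so that $h_j=h_j'+s_jx_j$, where $h_j'$ is a unit vector orthogonal to $x_j$. Along a subsequence, $h_j'$ tends to a unit vector $h\perp x$. The numbers $s_j$ may be unbounded.

Let $p_j,q_j$ be the functions of Lemma \ref{approx} for $x_j,h_j$. Put $\tilde q_j=q_j-s_jp_j-c_j$, with the constant $c_j$ chosen so that $\tilde q_j$ vanishes at the center of $N$. The gradients $\nabla f(x_j)$ are bounded, so the lemma gives
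$$
\fm\tilde q_j=0,\qquad \xi_\nu\tilde q_j-\frac{\rho_\nu(h_j')}{\rho_\nu(x_j)}\,\xi_\nu p_j\to0\quad\mbox{in}\ L^\infty(N).
$$
The $p_j$ are uniformly Lipschitz and converge uniformly to $p(k)=G(kx)$. Hence the $\tilde q_j$ are uniformly Lipschitz too, and a subsequence converges uniformly to some $q$. The pair $p,q$ solves \eqref{system}, and Theorem \ref{key} applies. \qed

\medskip
We now show that flat points prevent $C(x)$ from varying. Call $G_0\colon\Omega\to\R$ \emph{locally invariant} if, for each $X$, the function $k\mapsto G_0(kX)$ is locally constant on $\{k\in K\colon kX\in\Omega\}$.

\begin{thm}\label{rigid}(Invariance of Summands).
Suppose that the flat points of $f$ are dense in the interior of ${\rm dom}f$. For every summand $G$ of $f\circ\sigma$ on $\Omega$, there is a unique $C\in\M$ such that $G-\ip{C}{\cdot}$ is locally invariant.

If in addition $f$ is finite, then the summands of $f\circ\sigma$ on $\M$ are exactly the functions $\ip{C}{\cdot}+\widehat g$, where $C\in\M$ and $g$ is a $W$-invariant summand of $f$.
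\end{thm}

{\it Proof} The hypothesis implies that $f$ has no round points. Fix a regular matrix $k_0x_0\in\Omega$. Choose a connected open neighborhood $N$ of $k_0$ and an open ball $\mathbb B$ of regular points about $x_0$ with $N\mathbb B\subset\Omega$. By Proposition \ref{orbit},
$$
g_k(z):=G(kz)=\ip{C(z)}{kz}+a(z)\qquad(k\in N,\ z\in\mathbb B).
$$
Each $g_k$ is a summand of $f$ on $\mathbb B$. By Lemma \ref{alg}(ii), there are $k_1,\ldots,k_{mn+1}\in N$ such that the pairs $(k_lx_0,1)$ form a basis of $\M\times\R$. After shrinking $\mathbb B$, Cramer's rule expresses $C(z)$ as a combination of the $g_{k_l}(z)$ with smooth coefficients. Hence $C$ is locally Lipschitz. It is differentiable on the set $D\subset\mathbb B$ where $f$ is differentiable, and its derivative $C'$ is continuous relative to $D$.

Let $x\in\mathbb B$ be flat, with $\nabla^2f(x)(h,h)=0$ and $h\notin\R x$. We claim that $C'(x)=0$. Fix $v\in\R^n$ and put
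$$
\delta_sg:=g(x+sv+sh)-g(x+sv)-g(x+sh)+g(x).
$$
Let $g$ be a summand of $f$ on $\mathbb B$. By \eqref{rem}, the convex functions $w\mapsto s^{-2}R_g(sw)$ are locally uniformly bounded as $s\downarrow0$. Each sequence $s\downarrow0$ thus has a subsequence along which they converge to a convex function $r$ with $0\leq r(w)\leq\frac12\nabla^2f(x)(w,w)$. Such an $r$ is bounded, and hence constant, on every line parallel to $h$. It follows that $\delta_sg=o(s^2)$. On the other hand,
\begin{align*}
\delta_sg_k={}&\ip{\delta_sC}{kx}+\delta_sa+s\ip{C(x+sv+sh)-C(x+sv)}{kv}\\
&+s\ip{C(x+sv+sh)-C(x+sh)}{kh}\\
={}&\ip{\delta_sC}{kx}+\delta_sa+s^2\big(\ip{C'(x)h}{kv}+\ip{C'(x)v}{kh}\big)+o(s^2).
\end{align*}
The functions $k\mapsto\ip{B}{kx}+b$ on $N$ form a finite-dimensional space, which is closed under pointwise limits. Dividing by $s^2$, we conclude that this space contains
$$
k\mapsto\ip{C'(x)h}{kv}+\ip{C'(x)v}{kh}.
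$$
For $v=h$, Lemma \ref{alg}(ii) gives $C'(x)h=0$. For arbitrary $v$, the same lemma then gives $C'(x)v=0$. This proves the claim.

By density and relative continuity, $C'=0$ on $D$, which has full measure in $\mathbb B$. So $C$ is constant on $\mathbb B$. Thus for each regular $X\in\Omega$ there is a unique $C_X$ such that $G(kX)-\ip{C_X}{kX}$ is constant for $k$ near the identity, and $C_X$ is locally constant in $X$. The regular matrices in $\Omega$ form a connected set, so $C_X$ is a single matrix $C$. For arbitrary $X$, let $k(s)$, $0\leq s\leq1$, be a path with $k(s)X\in\Omega$. Approximating $X$ by regular matrices shows that $G-\ip{C}{\cdot}$ is constant along $k(s)X$. This proves the first assertion.

If $\Omega=\M$, then $G-\ip{C}{\cdot}$ is $K$-invariant, since $K$ is connected. Its restriction $g$ to $\fa$ is a $W$-invariant summand of $f$. Conversely, for any such $g$, both $\widehat g$ and $F-\widehat g=\widehat{f-g}$ are convex. \qed

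\medskip
The hypothesis holds if $f$ is polyhedral. It also holds if $f$ depends only on the $n-1$ largest absolute values of the coordinates, as for the norms $(\sigma_1^p+\cdots+\sigma_r^p)^{1/p}$ with $r<n$. In terms of convex bodies, the polyhedral case says the following when $m>n$: if $P$ is an absolutely symmetric polytope, then every Minkowski summand of $\sigma^{-1}(P)$ is a translate of $\sigma^{-1}(P')$ for an absolutely symmetric summand $P'$ of $P$.

For a class of norms that includes all semialgebraic ones, the hypothesis is also necessary.

\begin{prop}\label{sharp}
Let $f$ be a symmetric gauge function that is $\mathcal C^2$ on a dense open set $O$. Then every summand of $f\circ\sigma$ is a $K$-invariant function plus a linear function if and only if ${\rm rank}\,\nabla^2f\leqslant n-2$ on $O$.
\end{prop}

{\it Proof} Sufficiency follows from Theorem \ref{rigid}. Suppose that the rank is $n-1$ somewhere. It is then $n-1$ on an open set, in which we choose a regular $x$ that is not normal to any hyperplane $\ker\rho_\nu$. The kernel of $\nabla^2f(x)$ is $\R x$. Put $y=\nabla f(x)$, and let $x'$ be the reflection of $x$ in $\ker\rho_\nu$. This reflection is a signed permutation, so $f(x')=f(x)$. Since $x-x'\notin\R x$, the function $f$ is not constant on $[x,x']$. Convexity gives $\ip{y}{x-x'}>0$, that is, $\rho_\nu(x)\rho_\nu(y)>0$.

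By \eqref{roots} and \eqref{hess}, the kernel of $\nabla^2F(x)$ is $\R x$. As $F$ is homogeneous and $\mathcal C^2$ near $x$, the point $x$ is round for $F$. Lemma \ref{bump} provides $b\in\cD(F)$ with $b(x)\ne0$ that vanishes on a nonempty open part of $Kx$. By Lemma \ref{alg}(ii), $b$ is not an invariant function plus a linear one. Since the summands span $\cD(F)$, the same is true of some summand. \qed

\section{Indecomposability of Orthogonally Invariant Norms}
We first answer the question raised by \eqref{split}.

\begin{thm}\label{kyfan}(Local Indecomposability of Ky Fan Norms).
Let $1\leqslant r\leqslant n$, and exclude the case $m=n$, $r=n-1$. Then $\Phi_r$ is indecomposable on every nonempty open convex set $\Omega\subset\M$. In particular, this holds for the nuclear norm and the spectral norm. In the excluded case, $\Phi_r$ is decomposable on $\M$.
\end{thm}

{\it Proof} By Theorem \ref{rigid}, it suffices to consider a locally invariant summand $G_0$. Let $X\in\Omega$ have distinct nonzero singular values. We claim that $G_0=\lambda\Phi_r+b$ near $X$ for some constants $\lambda,b$. The assumptions are preserved by left and right multiplication by orthogonal matrices, so we may take $X=x$ with $x_1>\cdots>x_n>0$.

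Near $x$ we have $f(z)=\ip{y}{z}$ with $y=e_1+\cdots+e_r$. A summand of a linear function is affine, so $G_0(e^\xi z)=\ip{u}{z}+b$ for small $\xi$ and $z$ near $x$, with some $u\in\R^n$. The computation in Lemma \ref{expand} applies to $G_0$. In the direction $\xi_\nu x$, it gives, by \eqref{rem},
$$
0\leq\rho_\nu(u)\rho_\nu(x)\leq\rho_\nu(y)\rho_\nu(x).
$$
Hence $\rho_\nu(u)=0$ whenever $\rho_\nu(y)=0$. The forms $z_j-z_i$ give $u_1=\cdots=u_r$. If $m>n$, the forms $z_i$ give $u_i=0$ for $i>r$. If $r\leqslant n-2$, the forms $z_j\pm z_i$ with $r<i<j$ give the same conclusion, and for $r=n$ there is nothing to add. Thus $u=\lambda y$, which proves the claim.

The pair $(\lambda,b)$ is unique and locally constant on the set of regular matrices of full rank in $\Omega$. If $m>n$, this set is dense and connected, and we are done. Let $m=n$, and let $X\in\Omega$ be regular with $\det X=0$. Then $X$ has rank $n-1$, so the hypersurface $\det=0$ divides a small neighborhood of $X$ into two connected parts. Continuity of $G_0$ at $X$ and at $(1+\epsilon)X$ shows that $(\lambda,b)$ is the same on both parts. So it is locally constant on all regular matrices in $\Omega$, and we conclude as before.

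Finally, for $m=n$, the support functions of the two components of the orthogonal group are $\Phi_{n-1}(X)\pm{\rm sgn}(\det X)\sigma_n(X)$; see \cite{DM,SPW}. Their mean is $\Phi_{n-1}$. They are $K$-invariant, vanish at the origin and are not proportional, so neither is a multiple of $\Phi_{n-1}$ plus an affine function. \qed

\begin{cor}
Let ${\rm rank}\,X_0<n$. Suppose that $\|\cdot\|_*=\Phi+\Psi$ near $X_0$, where $\Phi$ and $\Psi$ are convex and $\Phi$ is differentiable at $X_0$. Then $\Phi$ is affine near $X_0$.
\end{cor}

{\it Proof} By Theorem \ref{kyfan}, $\Phi-\lambda\|\cdot\|_*$ is affine for some $\lambda$. The nuclear norm is not differentiable at $X_0$, so $\lambda=0$. \qed

\begin{rem}\label{small}
The restrictions on the size are needed. For $n=1<m$ the nuclear norm is Euclidean, and Lemma \ref{bump} gives an infinite-dimensional family of summands. For $m=n=2$, put
$$
z_\pm(X)=\sqrt{(X_{11}\pm X_{22})^2+(X_{12}\mp X_{21})^2}.
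$$
Then $\sigma_1=\frac12(z_++z_-)$, and $\|X\|_*=z_+(X)$ when $\det X>0$. Since $z_+$ is the Euclidean norm of a linear image of $X$ in $\R^2$, it has an infinite-dimensional family of summands. So Theorems \ref{rigid} and \ref{kyfan} both fail for $2\times2$ matrices.
\end{rem}

The next theorem covers all orthogonally invariant norms. It needs no assumption on flat points.

\begin{thm}\label{transfer}(Transfer of Indecomposability).
For a symmetric gauge function $f$, the following are equivalent:

{\rm(i)} $f\circ\sigma$ is indecomposable on $\M$;

{\rm(ii)} every $W$-invariant summand of $f$ is a multiple of $f$ plus a constant.

\noindent If $m>n$, they are also equivalent to:

{\rm(iii)} whenever $f$ is a sum of two symmetric gauge functions, both are multiples of $f$.
\end{thm}

{\it Proof} A summand of a norm is affine on each ray from the origin. After subtracting its value at the origin, it is therefore sublinear. A nonzero absolutely symmetric sublinear function is a norm, so (ii) and (iii) are equivalent for $m>n$.

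Assume (i), and let $g$ be a $W$-invariant summand of $f$. Then $\widehat g$ is a summand of $F$, so $\widehat g=\lambda F+\ip{C}{\cdot}+b$. Invariance gives $C=0$, and (ii) follows.

Now assume (ii). Then
\begin{equation}\label{onedim}
\mbox{every $W$-invariant $g\in\cD(f)$ with $g(0)=0$ is a multiple of $f$.}
\end{equation}
This rules out round points of $f$. Indeed, at a round point take a nonzero $b\geq0$ as in Lemma \ref{bump}, with very narrow support. Then $\sum_{\tau\in W}b\circ\tau$ is a nonzero invariant element of $\cD(f)$ that vanishes at some nonzero point, contrary to \eqref{onedim}.

Let $G$ be a summand of $F$ with $G(0)=0$. Define
$$
a(x):=\int_KG(kx)\,dk,\qquad C(x):=\frac{mn}{\|x\|^2}\int_KG(kx)\,kx\,dk\quad(x\neq0),\qquad C(0):=0 .
$$
The operator $B\mapsto\int_K\ip{B}{kx}\,kx\,dk$ is symmetric, commutes with $K$, and has trace $\|x\|^2$. By Lemma \ref{alg}(i), it equals $\frac{\|x\|^2}{mn}I$. Also $\int_Kkx\,dk=0$. So Proposition \ref{orbit}, with $N=K$, shows that \eqref{affine} holds with these $a$ and $C$ for all regular $x$. By continuity it holds for all $x$. Both $a$ and $C$ are $W$-invariant. Moreover, $C$ is bounded, being continuous off the origin and homogeneous of degree zero.

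The function $a$ is an average of summands of $f$, so $a=\lambda f$ by (ii). Hence
$$
x\mapsto\ip{C(x)}{U\,{\rm diag}(x)\,V^T}=G(kx)-\lambda f(x)
$$
belongs to $\cD(f)$ for every $k=(U,V)\in K$. By Lemma \ref{alg}(i), the left side still belongs to $\cD(f)$ when $U$ is replaced by a matrix unit $E_{li}$, $i\leqslant n$. Choosing $V$ with $Ve_i=e_j$ gives the function $x_iC_{lj}(x)$. Thus, for each entry $c$ of $C$,
$$
x\mapsto x_i\,c(x)\quad\mbox{belongs to}\ \cD(f)\quad\mbox{for}\ i=1,\ldots,n.
$$

Let $Y$ be the unit ball of the norm dual to $f$. Since $Y$ is bounded, there is $\mu>0$ such that $\mu f\pm c\,\ip{y}{\cdot}$ are convex for all $y\in Y$. Take $L\geq\sup|c|$. As $L\pm c\geq0$,
$$
(\mu+L)f(x)\pm c(x)f(x)=\max_{y\in Y}\big\{\mu f(x)+L\ip{y}{x}\pm c(x)\ip{y}{x}\big\}.
$$
The right side is a maximum of convex functions. So $cf\in\cD(f)$, and \eqref{onedim} shows that $c$ is constant off the origin. Therefore $C$ is constant off the origin and $G=\lambda F+\ip{C}{\cdot}$. \qed

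\medskip
We close with two applications. The Frobenius norm equals $\sqrt{\pi/2}\,\mathbb E|\ip{A}{X}|$ for a standard Gaussian matrix $A$, so a convex function of one random linear measurement estimates it without bias. The nuclear norm admits nothing of this kind.

\begin{cor}\label{random}
Let $\Omega\subset\M$ be nonempty, open and convex. Let $G_\omega\colon\Omega\to\R$ be a random convex function such that $G_\omega(X)$ is integrable with mean $\|X\|_*$ for every $X\in\Omega$. Then almost surely $G_\omega$ is a multiple $\lambda_\omega\|\cdot\|_*$ plus an affine function. In particular, no estimator that is always a convex function of fewer than $mn$ linear measurements is unbiased for the nuclear norm on $\M$.
\end{cor}

{\it Proof} Let $\mathcal L$ be the span of $\|\cdot\|_*$ and the affine functions on $\Omega$. Choose finitely many $X_i\in\Omega$ and $\ell_i\in\mathcal L$ such that $G=\sum_iG(X_i)\ell_i$ for all $G\in\mathcal L$. For every event $A$, the function $\mathbb E[1_AG_\omega]$ is a summand of the nuclear norm, so it lies in $\mathcal L$ by Theorem \ref{kyfan}. For fixed $X$, the variable $G_\omega(X)-\sum_iG_\omega(X_i)\ell_i(X)$ thus has integral zero over every event, and vanishes almost surely. Using a countable dense set of $X$ and continuity, we get $G_\omega\in\mathcal L$ almost surely.

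Now let $\Omega=\M$. Since $\mathbb E\lambda_\omega=1$, we have $\lambda_\omega\neq0$ with positive probability. In that case $G_\omega$ is not constant on any line through the origin, so it does not factor through a linear map with nonzero kernel. \qed

\medskip
On $\R^n$, the convex functions that are additive on similarly ordered vectors are the Lov\'asz extensions of submodular set functions \cite{Lo}, and these need have no symmetry. An operator version of such additivity was studied by Cerreia-Vioglio et al.\ \cite{CMMM}. For rectangular matrices, convexity leaves only the obvious examples.

\begin{cor}\label{lovasz}
Let $m>n$, and let $G\colon\M\to\R$ be convex. Suppose that $G(X+Y)=G(X)+G(Y)$ whenever $X=U{\rm diag}(\sigma(X))V^T$ and $Y=U{\rm diag}(\sigma(Y))V^T$ with the same orthogonal matrices $U,V$. Then
$$
G(X)=\ip{C}{X}+\sum_{i=1}^nw_i\sigma_i(X)
$$
for some $C\in\M$ and $w_1\geq\cdots\geq w_n\geq0$.
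\end{cor}

{\it Proof} The function $\int_KG(k\,\cdot)\,dk$ is convex and $K$-invariant, so it equals $f\circ\sigma$ with $f$ finite, convex and absolutely symmetric. On the cone $x_1\geq\cdots\geq x_n\geq0$, the function $f$ is additive and continuous, hence linear. Thus its flat points are dense, and its summands are affine on this cone.

For a neighborhood $N$ of the identity, $\int_NG(k\,\cdot)\,dk$ is a summand of $f\circ\sigma$ vanishing at the origin. By Theorem \ref{rigid}, it lies in the finite-dimensional space of functions $\ip{C}{\cdot}+\ip{w}{\sigma(\cdot)}$. Dividing by the measure of $N$ and shrinking $N$ shows that $G$ lies in this space. Finally, convexity and \eqref{hess} give $\rho_\nu(w)\rho_\nu(x)\geq0$ for $x_1>\cdots>x_n>0$, which is the asserted ordering of $w$. \qed

\section{Conclusion}
We have described all convex summands of $f\circ\sigma$ when $f$ is finite and has a dense set of flat points, and we have shown that their invariance is a local phenomenon. As a result, every splitting of the nuclear norm near a rank-deficient matrix with a smooth, convex, nonaffine term has a nonconvex remainder, as the splitting of \cite{HKS} does. For arbitrary orthogonally invariant norms, indecomposability reduces to a property of the gauge. One question is left open. Proposition \ref{sharp} decides whether all summands are invariant up to a linear term only for gauges that are $\mathcal C^2$ on a dense open set, and we do not know a necessary and sufficient condition for general gauges.

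\end{document}
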